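\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\g{\gamma}
\def\E{\mathrm E}
\def\dd{\,\mathrm d}
\newcommand{\halmos}{\hfill$\Box$\par\bigskip}

\begin{document}

\title{Limits of efficiency for tail index estimators\\ based on one statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hill estimator and many of its generalizations average one function $g$ over ratios of the largest order statistics and invert the limit. We study how far the choice of $g$, monotone or not, can reduce the asymptotic mean square error. We assume the second order condition with $\rho<0$, that $g$ is smooth and of moderate growth, and that the estimator remains consistent for all smaller positive values of the extreme value index $\g$. Such an estimator is never asymptotically unbiased. If $g$ is tuned to $\g$ and $\rho$, the best efficiency relative to the Hill estimator is finite, is less than $5/4$ for $\rho\le-1$, and is equivalent to $(2e|\rho|\ln(1/|\rho|))^{-4}$ as $\rho\to0$. This growth requires non-monotone functions. If, for a given $\rho$, one function must serve all $\g>0$, a power of the logarithm is the unique minimax choice. On an interval $[\g_1,\g_2]$ the best guaranteed improvement on it is the factor $1+(c+o(1))/\ln^2(\g_2/\g_1)$ as $\g_2/\g_1\to\infty$, with an explicit $c=c(\rho)$. For a ratio of two statistics the efficiency is unbounded on compact parameter sets.
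\end{abstract}

\section{Introduction and formulation of results}

Since the work of Hill \cite{Hill}, many estimators of the tail index have been obtained by replacing the logarithm in his estimator by another function. Let $X_1,\dots,X_n$ be i.i.d. positive random variables with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$, and let $U(t)=F^{\leftarrow}(1-1/t)$. Throughout the paper we assume the second order regular variation condition
\begin{equation}\label{sorv}
\lim_{t\to\infty}\frac{U(tx)/U(t)-x^{\g}}{A(t)}=x^{\g}\,\frac{x^\rho-1}{\rho},\qquad x>0 .
\end{equation}
Here $\g>0$ is the extreme value index, $\rho<0$, and $A$ tends to zero and is eventually of constant sign. The sequence $k=k(n)$ satisfies
\begin{equation}\label{kn}
k\to\infty,\qquad n/k\to\infty,\qquad \sqrt k\,A(n/k)\to\mu\in\mathbb R .
\end{equation}
For a function $g$ on $[1,\infty)$ put
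$$
G_n(k,g)=\frac1k\sum_{i=0}^{k-1}g\left(\frac{X_{n-i,n}}{X_{n-k,n}}\right),\qquad
\xi(\g)=\E\, g(e^{\g E}),
$$
where $E$ is a standard exponential random variable. The statistic $G_n(k,g)$ estimates $\xi(\g)$, and this leads to the estimator
\begin{equation}\label{est}
\hat\g_n(k,g)=\xi^{-1}\big(G_n(k,g)\big).
\end{equation}
These are the residual estimators of Segers \cite{Segers}; see \cite{BR} for a recent extension. The function $\ln x$ gives the Hill estimator, and $\ln^ux$ gives the power mean estimator of Gomes and Martins \cite{GM}. The function $(x^r-1)/r$ gives the generalized Hill estimator of \cite{PV13}, also known as the mean-of-order-$p$ \cite{BGP} or harmonic moment \cite{BSS} estimator.

Paulauskas and Vai\v ciulis \cite{PV} proposed the functions $g_{r,u}(x)=x^r\ln^ux$, which need not be monotone, and studied three estimators. The first, $\hat\g^{(1)}_n$, is the generalized Hill estimator, which improves the asymptotic mean square error (AMSE) of the Hill estimator by at most about five per cent. The second, $\hat\g^{(2)}_n$, is (\ref{est}) with $g=g_{r,1}$, and numerically it is somewhat better. The third, $\hat\g^{(3)}_n$, is a ratio of two statistics. In all three the optimal $r$ depends on both $\g$ and $\rho$. Later papers, for example \cite{PGCN} and \cite{HCG}, compare further parametric families. We know of no result which says how much can be gained in (\ref{est}) when $g$ is arbitrary. The goal of this paper is to answer this question, both when $g$ may be tuned to $\g$ and when it may not.

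Let $0<\g_1\le\g_2$ and $\phi(s)=g(e^s)$. We call $g$ {\it admissible on} $[\g_1,\g_2]$ if
\begin{itemize}
\item[(A1)] $\phi\in C^1[0,\infty)$, $\phi(0)=0$, and $\phi'(s)=O(e^{rs})$ for some $r<1/(2\g_2)$;
\item[(A2)] $\xi$ is increasing on $(0,\g_2]$, and $\xi'>0$ on $[\g_1,\g_2]$.
\end{itemize}
The growth restriction in (A1) is the condition $\g r<1/2$ of \cite{PV}. The first part of (A2) is, up to the sign of $g$, necessary if a continuous function of $G_n(k,g)$ is to be consistent for all $\g\le\g_2$. We do not require $g$ itself to be monotone. In (\ref{est}) we invert $\xi$ on an interval slightly longer than $(0,\g_2]$, and define the estimator arbitrarily if the statistic is out of range. By (A1),
$$
\xi(z)=\int_0^\infty\phi'(s)e^{-s/z}\dd s ,
$$
and this function is analytic near every nonzero point of the disc $|z-\g_2|\le\g_2$. We shall write
$$
a=-\rho,\qquad b=\frac a{1+a},\qquad
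D(w)=\frac{\xi'(\g(1+w))}{\xi'(\g)}=\sum_{j=0}^\infty d_jw^j,\quad |w|<1 .
$$

Asymptotic normality of residual estimators goes back to \cite{Segers}. Our first result expresses the parameters of the limit law through $D$.

\begin{theorem}\label{t1}
Let $g$ be admissible on an interval containing $\g$, and let (\ref{sorv}) and (\ref{kn}) hold. Then
$$
\sqrt k\,(\hat\g_n(k,g)-\g)\ \stackrel{\rm d}{\to}\ \mathcal N\left(\frac{\mu B_g}{1-\rho},\ \g^2V_g\right),
$$
where, with $\mathrm d^2w$ denoting the area element,
\begin{align}
B_g&=\frac{\xi(\g)-\xi(\g/(1-\rho))}{b\,\g\,\xi'(\g)}=\frac1b\int_{-b}^0D(w)\dd w,\label{B}\\
V_g&=\sum_{j=0}^\infty\frac{d_j^2}{(j+1)^2}=\frac2\pi\int_{|w|<1}|D(w)|^2\ln\frac1{|w|}\dd^2w.\label{V}
\end{align}
In particular, $B_g>0$ and $V_g\ge1$.
\end{theorem}

Thus the bias could vanish only if the statistic had the same limit at $\g$ and at $\g/(1-\rho)$, and consistency excludes this.

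For the Hill estimator $B_g=V_g=1$. As in \cite{dHP} and \cite{PV}, we compare estimators by the limit of the ratio of their AMSE, each taken at its own optimal $k$. The efficiency of (\ref{est}) relative to the Hill estimator is then
\begin{equation}\label{eff}
e_g(\g,\rho)=\big(B_gV_g^{\,a}\big)^{-2/(1+2a)} .
\end{equation}
The best efficiency which can be guaranteed on $[\g_1,\g_2]$ is
$$
\Psi_T(\rho)=\sup_g\ \min_{\g_1\le\g\le\g_2}e_g(\g,\rho),\qquad T=\ln(\g_2/\g_1),
$$
where the supremum is over all admissible $g$. The substitution $g(x)\mapsto g(x^c)$ shows that it depends on the interval only through $T$. The case $T=0$ corresponds to tuning $g$ to $\g$, as is done in \cite{PV}.

\begin{theorem}\label{t2}
(i) For every $\rho<0$ we have $\Psi_0(\rho)<\infty$. If $\rho\le-1$, then
$$
\Psi_0(\rho)\le\left(\frac{6\rho^2}{(1-\rho)^2}\right)^{1/(1-2\rho)}<\frac54 .
$$
(ii) As $\rho\to0$,
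\begin{equation}\label{blow}
\Psi_0(\rho)\sim\big(2e\,|\rho|\ln(1/|\rho|)\big)^{-4}.
\end{equation}
This is attained asymptotically by polynomials in $\ln x$ for which (\ref{est}) is consistent for all $\g>0$.

(iii) If $g$ is admissible and monotone, then $e_g(\g,\rho)\le4$ for all $\rho<0$.
\end{theorem}

The constant in (iii) is not sharp. This part, which is in the spirit of the study of nonnegative kernels in \cite{CDM}, serves only to show that (\ref{blow}) is due to non-monotone functions.

We pass to long intervals. For $g(x)=\ln^ux$, $u\ge1$, we have $B_g=B(u)$ and $V_g=V(u,u)$ at every $\g$, where
$$
B(u)=\frac{1-(1+a)^{-u}}{bu},\qquad
V(u_1,u_2)=\frac1{u_1u_2}\left(\frac{\Gamma(u_1+u_2+1)}{\Gamma(u_1+1)\Gamma(u_2+1)}-1\right).
$$
We shall see that $L(u)=\ln B(u)+a\ln V(u,u)$ has a unique point of minimum $u_*=u_*(\rho)>1$. Let $e_*(\rho)$ be the efficiency of $\ln^{u_*}x$, and put
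$$
P=L''(u_*)>0,\qquad Q=\frac{B''(u_*)}{B(u_*)}+\frac{2a}{V(u_*,u_*)}\,\frac{\partial^2V}{\partial u_1^2}(u_*,u_*).
$$
The following theorem is the main result of the paper.

\begin{theorem}\label{t3}
Fix $\rho<0$.

(i) As $T\to\infty$,
\begin{equation}\label{main}
\Psi_T(\rho)=e_*(\rho)\left(1+\frac{\pi^2Q^2}{(1-2\rho)P}\cdot\frac1{T^2}+o(T^{-2})\right).
\end{equation}

(ii) Let $g$ be admissible on every compact subinterval of $(0,\infty)$. If $e_g(\g,\rho)\ge e_*(\rho)$ for all $\g>0$, then $g(x)=c\ln^{u_*}x$ for some $c>0$.
\end{theorem}

The proof averages over $\ln\g$, as in the Hunt--Stein theorem. Averaging $g$ itself does not work, since $B_gV_g^a$ is not convex in $g$. We average $\ln|\xi'|$ instead. This is possible because the second formula in (\ref{V}), which is the Littlewood--Paley identity, involves only $|\xi'|$, and $\ln|\xi'|$ is subharmonic. The factor $\pi^2/T^2$ is a Dirichlet eigenvalue, as in the correction found by Brunet and Derrida \cite{BD} for travelling waves.

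The restriction to one statistic is essential. It is known that for a given $\rho$ two statistics suffice to remove the bias, see \cite{Peng}. Our last result shows that there is no bound even for plain ratios
\begin{equation}\label{ratio}
\frac{G_n(k,\bar\psi\circ\ln)}{G_n(k,\psi\circ\ln)},\qquad \bar\psi(s)=\int_0^s\psi(t)\dd t .
\end{equation}
The choice $\psi(s)=se^{rs}$ gives $\hat\g_n^{(3)}$.

\begin{theorem}\label{t4}
Let $S$ be a compact subset of $(0,\infty)\times(-\infty,0)$ and let $K>0$. There is a quadratic spline $\psi$ such that, under (\ref{sorv}) and (\ref{kn}), the estimator (\ref{ratio}) is consistent and asymptotically normal for all $(\g,\rho)$, and its efficiency exceeds $K$ on $S$.
\end{theorem}

In Section 2 we compare these bounds with the estimators of \cite{PV}. Section 3 contains conclusions, and the proofs are collected in Section 4.

\section{Theoretical comparison of the estimators}

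Put $R=\g r$. For $\hat\g^{(1)}_n$ and $\hat\g^{(2)}_n$ the function $\xi(\g)$ equals $\g/(1-R)$ and $\g/(1-R)^2$, respectively. Formula (\ref{B}) gives the following values of $B_g/(1-\rho)$:
$$
\frac{1-R}{1-R-\rho}\qquad\mbox{and}\qquad\frac{(1-R)(1-\rho-R^2)}{(1+R)(1-R-\rho)^2},
$$
in agreement with \cite{PV}. The second expression vanishes at $R=-\sqrt{1-\rho}$, which seems to contradict Theorem \ref{t1}. But $\xi$ increases only while $R>-1$, and for $R<-1$ the estimator $\hat\g^{(2)}_n$ converges to $\g/R^2$. At the apparent zero of the bias its limit is exactly $\g/(1-\rho)$. Hence the condition $\g r>-1$ has to be added to the limit theorem for $\hat\g^{(2)}_n$ in \cite{PV}.

Consider next the typical value $\rho=-1$. Numerically, $u_*\approx1.6$ and $e_*\approx1.06$, while Theorem \ref{t2} gives $\Psi_0(-1)\le(3/2)^{1/3}<1.15$. So the small gains found for $\hat\g^{(1)}_n$ and $\hat\g^{(2)}_n$ are not due to a poor choice of the family: at this $\rho$ no admissible function gains fifteen per cent, even if it is tuned to $\g$.

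For $\rho$ near zero the situation is different. Take $\g=1$, $\rho=-0.1$ and the non-monotone function
\begin{equation}\label{ex}
g(x)=121\ln^3x-1023\ln^2x+1922\ln x .
\end{equation}
Then $\xi'(z)=2(33z-31)^2$, so the estimator is consistent for all $\g>0$. We have $D(w)=(1+16.5w)^2$, $B_g=1/4$ and $V_g\approx8509$, whence $e_g\approx2.23$. The gain is of theoretical interest only, since the optimal $k$ is about $2\cdot10^4$ times that of the Hill estimator.

Tuning such a polynomial does not require knowledge of $\g$. Let $g=\sum_uc_u\ln^u$ be designed for $\g=1$, let $\tilde\g$ be any consistent estimator, and take
$$
\tilde\g\;\xi^{-1}\Big(\sum_uc_u\tilde\g^{-u}G_n(k,\ln^u)\Big).
$$
The argument of $\xi^{-1}$ differs from $\xi(\g/\tilde\g)$ by $\sum_uc_u\tilde\g^{-u}(G_n(k,\ln^u)-u!\g^u)$. By Slutsky's lemma this estimator has the same limit law as (\ref{est}) with the function $g(x^{1/\g})$. Thus a preliminary estimator makes the efficiency (\ref{blow}) available at all $\g$, whereas without it the most that can be guaranteed is $e_*(\rho)$.

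Finally, the correction in (\ref{main}) is nonzero except possibly on a discrete set of values of $\rho$. Indeed, $V(u,2)=(u+3)/4$, so $L'(2)=B'(2)/B(2)+2a/5$. The first term is bounded and is equivalent to $-a/2$ as $a\to0$. Therefore $u_*=2$ for some $a$, and there $Q=B''(2)/B(2)>0$. It remains to note that $u_*$ and $Q$ are real analytic functions of $\rho$.

\section{Conclusions}

We have bounded the efficiency of all estimators (\ref{est}) with admissible $g$. Non-monotone functions tuned to $\g$ can give a large gain when $\rho$ is close to zero, and no function can do so when $\rho\le-1$. Without tuning to $\g$, the best power mean estimator is the unique minimax estimator in the class.

All comparisons are asymptotic, with $\rho$ given and $k$ chosen optimally, and we make no claim about finite samples. The exact value of $\Psi_0(\rho)$ at a fixed $\rho$ remains open.

\section{Proofs}

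\noindent{\it Proof of Theorem \ref{t1}.} Since $\rho<0$, inequalities (3.2.7) in \cite{dHF} give, as $t\to\infty$ and uniformly in $x\ge1$,
$$
\ln U(tx)-\ln U(t)=\g\ln x+A(t)\big((1-x^{-a})/a+o(1)\big).
$$
By R\'enyi's representation, $G_n(k,g)$ has the law of $k^{-1}\sum_{i=1}^k\phi(\ln U(Ye^{E_i})-\ln U(Y))$. Here the $E_i$ are independent copies of $E$, independent of $Y$, and $kY/n\to1$ in probability. As $|A|$ varies regularly, $\sqrt kA(Y)\to\mu$ in probability. By the mean value theorem, (A1) and dominated convergence, the last average equals
$$
\frac1k\sum_{i=1}^k\phi(\g E_i)+A(Y)\left(\E\,\phi'(\g E)\frac{1-e^{-aE}}a+o_p(1)\right).
$$
The expectation here is $(\xi(\g)-\xi(\g/(1+a)))/(a\g)$. The central limit theorem and the delta method give the limit law, with $B_g$ as in (\ref{B}) and
$$
V_g={\rm Var}\,\phi(\g E)\big/(\g\xi'(\g))^2 .
$$

The Laguerre polynomials $\mathcal L_j$ form an orthonormal basis for the law of $E$. Their generating function gives, for $|w|<1$,
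$$
\xi(\g(1+w))=\E\,\phi(\g E)\frac{e^{Ew/(1+w)}}{1+w}=\sum_{j=0}^\infty(-w)^j\,\E\,\phi(\g E)\mathcal L_j(E).
$$
The coefficient of $w^{j+1}$ on the left is $\g\xi'(\g)d_j/(j+1)$, so Parseval's identity yields the first formula in (\ref{V}). The second follows in polar coordinates from $4\int_0^1t^{2j+1}\ln(1/t)\dd t=(j+1)^{-2}$. Finally, $d_0=1$, and $D\ge0$ on $[-b,0]$ by (A2). \halmos

We note for later use that the expansion of $G_n(k,g)$ and the identities (\ref{B}), (\ref{V}) require only (A1) and $\xi'(\g)\ne0$.

\bigskip
\noindent{\it Proof of Theorem \ref{t2}.} We may take $\g=1$, and we write $B,V$ for $B_g,V_g$.

(i) We use the Gauss--Radau formula for the uniform distribution on $[-b,0]$ with $m\ge2$ nodes, one of which is $0$ (see 25.4.31 in \cite{AS}). It is exact for polynomials of degree at most $2m-2$, its weights are positive, and the weight at $0$ is $m^{-2}$. Applied to $D$, it gives at least $m^{-2}$. Since $|d_j|\le(j+1)\sqrt V$, we get
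$$
B\ge\frac1{m^2}-2\sqrt V\sum_{j\ge2m-1}(j+1)b^j\ge\frac1{m^2}-4m(1+a)^2b^{2m-1}\sqrt V .
$$
If $B<1/8$, let $m\ge2$ be the largest integer with $B<m^{-2}-m^{-3}$. Then
\begin{equation}\label{rad}
B\ge\frac m{(m+1)^3},\qquad \sqrt V\ge\frac{b^{1-2m}}{4m^4(1+a)^2}.
\end{equation}
The resulting lower bound for $BV^a$ tends to infinity with $m$. Hence there are positive constants $c(a)$ and $C(a)$ such that
\begin{equation}\label{apriori}
BV^a\le1\quad\mbox{implies}\quad B\ge c(a)\ \mbox{ and }\ V\le C(a).
\end{equation}
As $V\ge1$, this proves that $\Psi_0(\rho)<\infty$.

Now let $a\ge1$ and $t=1/(2\sqrt V)$, so that $t\le1/2\le b$. By (\ref{V}) and the Cauchy--Schwarz inequality,
$$
bB\ge\int_{-t}^0D(w)\dd w\ge t-\sqrt{V-1}\,\frac{t^2}{\sqrt{1-t^2}} .
$$
Therefore $2bBV^a\ge2bBV\ge\sqrt V-\sqrt{(V-1)/3}\ge\sqrt{2/3}$, that is, $e_g\le(6b^2)^{1/(1+2a)}$. The function $\ln(6b^2)$ is concave in $a$. Its tangent at $a=2$, namely $\ln(8/3)+(a-2)/3$, is less than $(1+2a)\ln(5/4)$ for $a\ge1$.

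(ii) Let $a\to0$ and $\ell=\ln(1/a)$. Since $(a\ell)^a\to1$, it suffices by (\ref{eff}) to show that
$$
\inf_gBV^a\sim(2ea\ell)^2 .
$$
For the lower bound we need only consider sequences of functions with $B\to0$, because $V\ge1$. Then $m\to\infty$ in (\ref{rad}), and
$$
BV^a\ge(1+o(1))\,m^{-2}\exp\{(4+o(1))a\ell m\}.
$$
The lower bound follows, since $m^{-2}e^{cm}\ge(ec/2)^2$ for all $m,c>0$.

For the upper bound take $m=\lceil1/(2a\ell)\rceil$ and
$$
D(w)=\Big(\frac1{m^2}\sum_{j=0}^{m-1}(2j+1)\,\mathcal P_j(1+2w/b)\Big)^2,
$$
where $\mathcal P_j$ are the Legendre polynomials. The polynomial $\xi(z)=\int_0^zD(t-1)\dd t=\sum_u\xi_uz^u$ is strictly increasing, and it corresponds to $g(x)=\sum_u\xi_u\ln^ux/u!$. We have $D(0)=1$ and, by orthogonality, $B=m^{-2}$. Laplace's integral gives $|\mathcal P_j(z)|\le(2|z|+1)^j$, so $|D|\le(7/b)^{2m}$ in the unit disc. Thus
$$
BV^a\le m^{-2}(7/b)^{4am}\sim(2ea\ell)^2 .
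$$

(iii) Here $\phi'\ge0$, and $f(s)=\int_s^\infty\phi'(t)e^{-t}\dd t/\xi'(1)$ is a probability density on $(0,\infty)$ with $\int f(s)e^{-as}\dd s=B/(1+a)$. Let $e^{s_0}=4V$. Integration by parts gives
$$
\int_{s_0}^\infty f(s)\dd s=\frac{{\rm Cov}\big(\phi(E),(E-s_0-1)\mathbf 1_{\{E>s_0\}}\big)}{\xi'(1)}\le\sqrt{Ve^{-s_0}}=\frac12 .
$$
Hence $B\ge e^{-as_0}/2$, which means that $BV^a\ge2^{-1-2a}$ and $e_g\le4$. \halmos

From now on $\zeta=x+iy$ is a complex variable. For $\Lambda\ge1$ let $\omega$ be the probability density proportional to $\cos^4(t/\Lambda)$ on $|t|\le\pi\Lambda/2$, and put $(\omega*H)(\zeta)=\int\omega(t)H(\zeta+t)\dd t$. The next lemma bounds an averaged subharmonic function from below by its values on the real axis.

\begin{lemma}\label{smooth}
Let $I$ be a compact real interval and $0<y_0<\pi/2$. Let $H$ be subharmonic near the rectangle $\{x\in I,\ |y|\le y_0\}$, even in $y$, and harmonic near $I$. Suppose that in this rectangle
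$$
|H'(x)|\le\kappa,\qquad H(x+iy)-H(x)\le M(y),
$$
where $M\ge0$ is integrable on $[-y_0,y_0]$. Let $h$ be the restriction of $\omega*H$ to the real axis. If $[x-2\Lambda,x+2\Lambda]\subset I$ and $|y|\le y_0$, then $|h^{(j)}(x)|\le C\kappa\Lambda^{1-j}$ for $j=1,2,3$, and
$$
-\frac{y^2}2h''(x)-\frac C{\Lambda^2}\Big(\|M\|_1+\frac\kappa\Lambda\Big)\le(\omega*H)(x+iy)-h(x)\le M(y),
$$
with an absolute constant $C$.
\end{lemma}

\noindent{\it Proof.} The bounds for $h^{(j)}=\omega^{(j-1)}*H'$ and the upper bound are clear. Fix $x$ and put
$$
Z(t,y)=H(x+t+iy)-H(x+t),\qquad J(y)=\int\omega(t)Z(t,y)\dd t .
$$
The function $J$ is continuous, by the Riesz representation of $H$ and the continuity of the logarithmic potential of $\omega$. It is even and smooth near zero, with $J(0)=J'(0)=0$.

Let $\beta=2/\Lambda$. We have $\omega\in C^2$, $\int\omega''=0$ and $\omega''\ge-\beta^2\omega$. Since $H$ is subharmonic and $M-Z\ge0$, we get, in the sense of distributions in $y$,
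\begin{align*}
J''(y)&\ge-\int\omega''(t)H(x+t+iy)\dd t=-h''(x)+\int\omega''(t)\big(M(y)-Z(t,y)\big)\dd t\\
&\ge-h''(x)-\beta^2\big(M(y)-J(y)\big).
\end{align*}
Variation of constants gives, for $y\ge0$,
$$
J(y)\ge-\int_0^y\frac{\sinh\beta(y-s)}\beta\,\big(h''(x)+\beta^2M(s)\big)\dd s .
$$
The kernel is bounded, and its integral is $y^2/2+O(\beta^2)$. \halmos

\noindent{\it Proof of Theorem \ref{t3}.} Let $\lambda_1$ be the law of $\zeta=\ln(1+w)$ when $w$ is uniform on $[-b,0]$. Let $\lambda_2$ be its law when $w$ has density $(2/\pi)\ln(1/|w|)$ in the unit disc. The measure $\lambda_2$ has a positive density on
$$
\Omega=\{\zeta:\ |y|<\pi/2,\ e^x<2\cos y\},
$$
and $\lambda_2\{x<-s\}=O(e^{-2s})$. From (\ref{B}) and the polarized form of (\ref{V}),
$$
B(u)=\int e^{(u-1)x}\dd\lambda_1,\qquad V(u_1,u_2)=\int e^{(u_1-1)\zeta+(u_2-1)\bar\zeta}\dd\lambda_2 .
$$
Hence $L''>0$. Also $L(1)=0$, $L(\infty)=\infty$, and $L'(1)<0$, because $\int x\dd\lambda_1<0$ and, by harmonicity of $\ln|1+w|$, $\int x\dd\lambda_2=0$. So $u_*$ exists and is unique, $v:=u_*-1>0$, and $L(u_*)<0$.

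For $|q|\le v$ and $j=1,2$ let $\lambda_{j,q}$ be the probability measure proportional to $e^{j(v+q)x}\lambda_j$, and put $\Pi_q=\lambda_{1,q}+2a\lambda_{2,q}$. The moments of each order of these measures are bounded in $q$, and
\begin{equation}\label{mom}
\int x\dd\Pi_q=L'(u_*+q)=Pq+O(q^2),\qquad \int(x^2-y^2)\dd\Pi_q=Q+O(|q|).
\end{equation}
Put $L_g(\g)=\ln B_g+a\ln V_g$. By (\ref{eff}), relation (\ref{main}) is equivalent to
\begin{equation}\label{goal}
\inf_g\max_{\g_1\le\g\le\g_2}L_g(\g)=L(u_*)-\frac{\pi^2Q^2}{2PT^2}+o(T^{-2}).
\end{equation}

\medskip
{\it Step 1. Construction.} Let $\g_1=1$ and $0<\theta<\pi$. Take a smooth function $f$ on $\mathbb R$, bounded away from zero and bounded together with its first three derivatives, such that
$$
f(\tau)=\cos^{Q/P}\big(\theta(\tau-1/2)\big),\qquad 0\le\tau\le1 .
$$
Define $g$ by $\phi'(s)=s^vf(T^{-1}\ln s)$. This function is admissible. Its bias and variance factors at $\g=e^{\tau T}$ are those at $\g=1$ of the function with $\phi'(s)=s^vf(\tau+T^{-1}\ln s)$.

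In the latter function replace $f$ by its Taylor polynomial of degree two at $\tau$. This changes $\phi'(s)$ by $O(T^{-3}s^v|\ln s|^3)$. So it changes $\xi'(1)$, $\xi(1)-\xi(1-b)$ and the standard deviation of $\phi(E)$ by $O(T^{-3})$. These quantities are bounded away from zero, hence $L_g$ changes by $O(T^{-3})$. After the replacement, the formula $\xi'(z)=\int_0^\infty s\phi'(zs)e^{-s}\dd s$ gives
$$
D(w)=e^{v\zeta}\Big(1+\frac{c_1\zeta}T+\frac{c_2\zeta^2}{2T^2}\Big),\qquad c_j=\frac{f^{(j)}(\tau)}{f(\tau)}+O(T^{-1}).
$$
Insert this into (\ref{B}) and (\ref{V}), and write $\langle\cdot\rangle_j$ for the mean under $\lambda_{j,0}$. In $L_g-L(u_*)$ the term of order $1/T$ vanishes by (\ref{mom}). The coefficient of $T^{-2}$ is
$$
\frac{c_2\langle x^2\rangle_1-c_1^2\langle x\rangle_1^2}2+a\Big(c_2\langle x^2-y^2\rangle_2+c_1^2\langle x^2+y^2\rangle_2-2c_1^2\langle x\rangle_2^2\Big)=\frac{Qc_2+(P-Q)c_1^2}2,
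$$
because $P=\langle x^2\rangle_1-\langle x\rangle_1^2+4a(\langle x^2\rangle_2-\langle x\rangle_2^2)$. For our $f$ this equals $-\theta^2Q^2/(2P)+O(T^{-1})$, uniformly in $\tau\in[0,1]$. Letting $\theta\to\pi$, we get the inequality $\le$ in (\ref{goal}).

\medskip
{\it Step 2. A linear inequality.} For the opposite inequality let $T\to\infty$, and let $g=g_T$ be admissible with
$$
L_g(\g)\le L(u_*)-\varepsilon\quad\mbox{on }[\g_1,\g_2],\qquad \varepsilon=\varepsilon_T\ge0 .
$$
We must bound $\varepsilon$. The function
$$
H(\zeta)=\ln|\xi'(\g_1e^\zeta)|-vx
$$
is subharmonic in $T+\Omega$, even in $y$, and harmonic near $[0,T]$. For $\g=\g_1e^t$ and $W(\zeta)=H(t+\zeta)-H(t)$, formulas (\ref{B}) and (\ref{V}) read
$$
B_g=B(u_*+q)\int e^{W-qx}\dd\lambda_{1,q},\qquad V_g=V(u_*+q,u_*+q)\int e^{2(W-qx)}\dd\lambda_{2,q}.
$$
The first of them uses $\xi'\ge0$.

The second integral decreases if we restrict it to $x>-\sqrt T$. In the rest of the proof $\lambda_{2,q}$ is conditioned on this set, and $\Pi_q$ is changed accordingly. This alters the normalizing constant and the moments (\ref{mom}) by $O(e^{-\sqrt T})$. On the restricted set $|y|\le y_0$, where $2\cos y_0=e^{-\sqrt T}$.

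Apply Jensen's inequality to both integrals. Since
$$
L(u_*+q)-qL'(u_*+q)=L(u_*)-Pq^2/2+O(|q|^3),
$$
we obtain, for all $t\in[0,T]$ and $|q|\le v$,
\begin{equation}\label{lin}
\int\big(H(t+\zeta)-H(t)\big)\dd\Pi_q\le-\varepsilon+\frac{Pq^2}2+C\big(|q|^3+e^{-\sqrt T}\big).
\end{equation}

Fix $0<\eta<1/24$ and put
$$
\Lambda=\eta T,\qquad I_j=[2j\Lambda,\,T-2j\Lambda],\qquad H_1=\omega*H,\qquad H_2=\omega*H_1 .
$$
Let $h_1,h_2$ be the restrictions of $H_1,H_2$ to the real axis. Constants below may depend on $a$ and $\eta$, but not on $g$ or $T$. As (\ref{lin}) is linear in $H$, it holds also for $H_1$ on $I_1$ and for $H_2$ on $I_2$.

\medskip
{\it Step 3. The first averaging.} By (\ref{apriori}), $V_g\le C$ on $[\g_1,\g_2]$, so $|d_j|\le C(j+1)$ there. This gives $|H'(t)|=|d_1-v|\le C$ on $[0,T]$, and $|D(w)|\le C(1-|w|)^{-2}$.

For $x\in I_1$ and $|y|\le y_0$ use the last bound with $t=x-\ln\cos y\in[0,T]$ and $1+w=e^{iy}\cos y$, so that $|w|=|\sin y|$. Together with the bound for $H'$ it yields
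$$
H(x+iy)-H(x)\le M(y):=C\ln(2/\cos y).
$$
The function $M$ is integrable on $(-\pi/2,\pi/2)$. Put $Z_1(x+iy)=H_1(x+iy)-h_1(x)$. By Lemma \ref{smooth},
\begin{equation}\label{z1}
|h_1'(x)|\le C,\qquad |h_1''(x)|\le C/T,\qquad -C/T\le Z_1(x+iy)\le M(y),\qquad x\in I_2 .
\end{equation}
For $t\in I_3$ and $\zeta$ in the support of $\Pi_q$ we therefore have
\begin{equation}\label{h1}
H_1(t+\zeta)-H_1(t)=h_1'(t)x+Z_1(t+\zeta)+O(x^2/T).
\end{equation}
Insert (\ref{h1}) into (\ref{lin}), first with $q=\pm T^{-1/2}$ and then with $q=0$. Using (\ref{mom}) and the lower bound for $Z_1$ in (\ref{z1}), we find
$$
|h_1'(t)|\le CT^{-1/2},\qquad \int|Z_1(t+\zeta)|\dd\lambda_{2,0}\le C/T,\qquad t\in I_3 .
$$

Fix $y\in(-\pi/2,\pi/2)$ and a closed disc in $\Omega$ centered at $\ln\cos y+iy$. For large $T$ the density of $\lambda_{2,0}$ is bounded below on this disc. So the mean of the subharmonic function (\ref{h1}) over the disc is at most $C_yT^{-1/2}$, and the same is true of its value at the center. Consequently
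$$
M_T(y):=\sup_{x\in I_4}\max\{Z_1(x+iy),0\}\to0
$$
for each $y$. Since $M_T\le M$, dominated convergence gives $\|M_T\|_1\to0$.

\medskip
{\it Step 4. The second averaging.} Apply Lemma \ref{smooth} to $H_1$ on $I_4$, now with $\kappa=CT^{-1/2}$ and with $M_T$. For $p=h_2'$ we get, on $I_5$,
$$
|p|\le CT^{-1/2},\qquad |p'|\le CT^{-3/2},\qquad |p''|\le CT^{-5/2}.
$$
The lower bound of the lemma and Taylor's formula give, uniformly for $t\in I_6$ and $\zeta$ in the support of $\Pi_q$,
\begin{equation}\label{h2}
H_2(t+\zeta)-H_2(t)\ge p(t)x+\frac{p'(t)}2(x^2-y^2)-o(T^{-2})(1+|x|^3).
\end{equation}
Insert this into (\ref{lin}) with $q=p(t)$, and use (\ref{mom}). The error terms satisfy $|p|^3\le CT^{-1/2}p^2$ and $|pp'|\le T^{-1/2}p^2+CT^{-5/2}$. Thus, with $P_T=P-CT^{-1/2}$,
$$
\varepsilon\le-\frac{P_T}2p(t)^2-\frac Q2p'(t)+o(T^{-2}),\qquad t\in I_6 .
$$
The interval $I_6$ has length $T'=(1-24\eta)T$. Multiply by $\sigma^2$, where $\sigma(t)=\sin(\pi(t-12\Lambda)/T')$, and integrate by parts over $I_6$:
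$$
\big(\varepsilon-o(T^{-2})\big)\int\sigma^2\le\int\Big(Q\sigma\sigma'p-\frac{P_T}2\sigma^2p^2\Big)\le\frac{Q^2}{2P_T}\int(\sigma')^2=\frac{\pi^2Q^2}{2P_T(T')^2}\int\sigma^2 .
$$
Letting $T\to\infty$ and then $\eta\to0$, we get $\limsup T^2\varepsilon\le\pi^2Q^2/(2P)$. This completes the proof of (\ref{goal}) and of (i).

\medskip
{\it Step 5. Uniqueness.} Let $g$ be as in (ii). Steps 2--4 apply with $\varepsilon=0$, $\g_1=e^{-T/2}$, $\g_2=e^{T/2}$ and any large $T$. Consider the gap in Jensen's inequality for the bias,
$$
\Delta=\ln\int e^W\dd\lambda_{1,0}-\int W\dd\lambda_{1,0}\ge0 .
$$
It is a continuous function of $\g=\g_1e^t$ and, as such, does not depend on $T$. For $q=0$ we may add $\Delta$ to the left side of (\ref{lin}). Average the resulting inequality twice, and use (\ref{h2}) and (\ref{mom}) at $t=T/2$. We get
$$
\int(\omega*\omega)(s)\,\Delta(e^s)\dd s\le C|p'(T/2)|+o(T^{-2})\le CT^{-3/2}.
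$$
Since $\omega*\omega\ge c/T$ on $[-\Lambda,\Lambda]$, it follows that $\int_{-\eta T}^{\eta T}\Delta(e^s)\dd s\le CT^{-1/2}$. Hence $\Delta\equiv0$. Equality in Jensen's inequality means that $H$ is constant on every real interval of length $\ln(1+a)$. Therefore $\xi'(\g)$ is a positive multiple of $\g^v$. By the uniqueness theorem for the Laplace transform, $\phi(s)=cs^{u_*}$. \halmos

\noindent{\it Proof of Theorem \ref{t4}.} For $M,\delta>0$ and an even integer $N$ put
$$
R(z)=\Big(e^{-M/z}-\frac1N\Big)^N+\delta=\sum_{j=0}^Nc_je^{-jM/z},\qquad \psi(s)=\frac12\sum_{j=0}^Nc_j(s-jM)_+^2 .
$$
The numerator and the denominator of (\ref{ratio}) converge in probability to $\g^3R(\g)$ and $\g^2R(\g)>0$, so the estimator is consistent. Its error is $G_n(k,g)$ divided by the denominator, where $g$ corresponds to $\phi=\bar\psi-\g\psi$. For this $g$,
$$
\xi(z)=(z-\g)z^2R(z),\qquad \xi(\g)=0,\qquad \xi'(\g)=\g^2R(\g).
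$$
Hence the estimator has the limit law of Theorem \ref{t1} with this $\xi$, and its efficiency is (\ref{eff}). By (\ref{B}) and the first formula in (\ref{V}),
$$
0<B_g\le\frac{R(\g/(1+a))}{R(\g)},\qquad
\sqrt{V_g}\le\sup_{|z-\g|<\g}\frac{|\xi(z)|}{\g\xi'(\g)}\le4\,\frac{(e^{-M/(2\g)}+1/N)^N+\delta}{R(\g)} .
$$
Let $\delta\to0$ and write $(e^{-t}\pm1/N)^N=e^{-Nt}(1\pm e^t/N)^N$. In the resulting bound for $B_gV_g^a$ the factors $e^{-Nt}$ cancel, since $(1+a)+2a\cdot\frac12=1+2a$. As $N\to\infty$, the bound converges uniformly on $S$ to
$$
16^a\exp\left\{-e^{(1+a)M/\g}+2ae^{M/(2\g)}+(1+2a)e^{M/\g}\right\}.
$$
This tends to zero uniformly on $S$ as $M\to\infty$. It remains to choose $M$, $N$ and $\delta$, in this order. \halmos

\end{document}
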